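# Ask for the Square of Bayes: A Sharp Guarantee for Indecisions with Any Number of Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier that may abstain can beat the Bayes rule on the observations that it labels. For two well-separated Gaussian classes, a negligible proportion of indecisions is known to lower the risk from the Bayes risk $\varepsilon$ to about $\varepsilon^4$. We ask what gain can be promised without restricting the number of classes, the dimension, or the positions of the centers. We prove that in every equally weighted Gaussian mixture, and at every indecision level, the optimal selective classifier satisfies
$$\mathbf P(\text{wrong decision})\cdot \mathbf P(\text{wrong decision or indecision})\le \varepsilon^2 .$$
Both the exponent and the constant are optimal. The least favorable mixtures are high-dimensional hypercubes, for which the fourth power is out of reach.

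For unequal weights, we show that the optimal exponent is $2/(1+\rho)$, where $\rho$ measures imbalance relative to separation. We also control the selective errors of all classes simultaneously, locate the worst-case phase transition of the indecision mass, and obtain a power gain under smooth, strongly log-concave noise.

## 1 Introduction

We study how much accuracy a small number of indecisions is guaranteed to buy. When the Bayes risk exceeds the error rate that an application can tolerate, the hardest observations must be passed to a human reviewer. This helps only if the errors concentrate on a small, recognizable set. If every observation is equally doubtful, abstention achieves nothing.

Gaussian noise is much more favorable. Ndaoud, Radchenko and Rava (2024) found an all-or-nothing transition for two symmetric Gaussian classes. In terms of the Bayes risk $\varepsilon\to0$, a target $\varepsilon^a$ can be met with a vanishing proportion of indecisions when $a<4$, and it requires abstaining almost always when $a>4$. Their calculation reduces to two normal tails. They also derive the optimal rule for many classes, but do not quantify its gain. With many classes, the Bayes risk has no usable formula, and a single observation may face a vast number of competing labels.

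This leads to our central question: *given only the Bayes risk of a Gaussian mixture, how much more than Bayes can one always ask for?*

The answer is the square of the Bayes risk. Table 1 illustrates the guarantee and how closely it is attained.

| Proportion of indecisions | 0.1% | 1% | 10% |
|---|---|---|---|
| Every mixture has selective risk at most | $9.92\cdot10^{-6}$ | $1.02\cdot10^{-6}$ | $1.12\cdot10^{-7}$ |
| Some mixture has selective risk at least | $9.88\cdot10^{-6}$ | $9.89\cdot10^{-7}$ | $8.88\cdot10^{-8}$ |

*Table 1. The bounds of Theorem 3(i) for equally weighted Gaussian mixtures with Bayes risk $10^{-4}$.*

Section 2 states the main inequality, and Section 3 treats class-conditional errors. Section 4 establishes optimality and derives the phase transition. Section 5 covers other noise distributions and random designs. The appendix contains the proofs of the theorems.

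### 1.1 Problem Formulation

A label $Y\in\{1,\dots,K\}$, with $K\ge2$, is drawn with positive probabilities $p_1,\dots,p_K$. We observe
$$X=\mu_Y+\xi,\qquad \xi\sim N(0,I_d),$$
where the centers $\mu_k\in\mathbb R^d$ are distinct and $\xi$ is independent of $Y$. Any common nonsingular covariance reduces to this case by whitening. Let $f_k$ be the density of class $k$, let $\eta_k(x)=\mathbf P(Y=k\mid X=x)$, and put
$$V=1-\max_k\eta_k(X),\qquad \varepsilon=\mathbf E V .$$
Thus $V$ is the posterior probability that the Bayes classifier errs, and $\varepsilon$ is the Bayes risk.

A classifier $\hat Y$ takes values in $\{0,1,\dots,K\}$, where $0$ is an indecision. For $\gamma\in[0,1)$, the optimal selective risk is
$$\mathcal R(\gamma)=\inf\big\{\mathbf P(\hat Y\ne Y\mid \hat Y\neq0):\ \mathbf P(\hat Y=0)=\gamma\big\}.$$
The infimum is attained by the oracle that abstains on a set of probability $\gamma$ where $V$ is largest, and returns the Bayes label elsewhere (Chow, 1970; Ndaoud et al., 2024, Theorem 6). In particular, $\mathcal R$ is non-increasing. The oracle makes a wrong decision with probability
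$$w(\gamma)=(1-\gamma)\mathcal R(\gamma).$$
The indecision mass needed for a target $\alpha$ is $\gamma^*(\alpha)=\inf\{\gamma:\mathcal R(\gamma)\le\alpha\}$, with $\inf\emptyset=1$.

We say that the mixture has *imbalance at most* $\rho\in[0,1)$ if
$$\log(p_j/p_k)\le \tfrac{\rho}{2}\,\|\mu_j-\mu_k\|^2\qquad\text{for all }j,k. \tag{1}$$
Equal weights correspond to $\rho=0$. Condition (1) holds for some $\rho<1$ exactly when, for every $k$, the unique Bayes label of the point $\mu_k$ is $k$.

### 1.2 Related Literature

#### 1.2.1 Classification with Reject

The optimal error–reject trade-off goes back to Chow (1970). Later treatments include Herbei and Wegkamp (2006), El-Yaniv and Wiener (2010), and Franc et al. (2023). Hansen et al. (1997) observed that rescaled error–reject curves of different classifiers look alike, and explained this in effectively binary models. Recent work under class-conditional constraints gives finite-sample calibration (Rava and Gang, 2026) and minimax rates for the excess abstention (Kalan et al., 2026). These two papers compare a learned rule with an oracle, whereas we bound the performance of the oracle itself.

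#### 1.2.2 Decoding with Erasures

An equally weighted mixture is a code for the Gaussian channel, and an indecision is an erasure. Forney (1968) bounded the exponents of the total and undetected error probabilities for random codes. Refinements appear in Merhav (2008), Somekh-Baruch and Merhav (2011), and Hayashi and Tan (2015). Hof et al. (2010) give bounds based on distance spectra.

The idea that erasures double an error exponent belongs to this literature. Forney's two exponents sum to at least twice the random-coding exponent, and Yamamoto and Itoh (1980) obtained a doubling for convolutional codes with repeat requests.

Two geometric results are close in spirit to ours. Tillich and Zémor (2004) used isoperimetry to describe how the error probability of an individual code varies with the noise level. Nazarov (2003) compared the Gaussian boundary measure of a convex set with the mass beyond it by integrating along normal lines. That idea suggested the one-dimensional comparisons in our proof.

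### 1.3 Comparison to Existing Approaches

The known doubling results average over an ensemble of codes, or square an upper bound on $\varepsilon$. For example, the standard pairwise argument gives $w(\gamma)(w(\gamma)+\gamma)\le B^2/4$, where
$$B=\sum_{j\ne k}\sqrt{p_jp_k}\,e^{-\|\mu_j-\mu_k\|^2/8}$$
is the union–Bhattacharyya sum. No function of $\varepsilon$ bounds $B$. Along the hypercubes of Section 4, the Bayes risk stays fixed while $B\to\infty$.

Our inequality involves the true Bayes risk of the given mixture and is non-asymptotic. To our knowledge, no earlier bound improves the true Bayes risk by any power greater than one, uniformly in $K$ and $d$.

### 1.4 Our contributions

Theorem 1 proves the square law and its version for unequal weights. Theorem 2 shows that a single classifier can obey a square law within every class. Theorem 3 gives matching lower bounds. For equal weights, it determines the worst-case selective risk up to a factor $1-2\varepsilon-2\gamma$. Theorem 4 shows that the binary threshold $c=1/2$ of Ndaoud et al. (2024) moves to $1/\sqrt2$ in the worst multiclass case. Theorem 5 gives a power gain for non-Gaussian noise.

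All results concern the population problem. We do not study the estimation of the centers.

### 1.5 Notation

We write $\mathbf P_k$ and $\mathbf E_k$ for probability and expectation given $Y=k$. We set $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$. The relation $a\approx b$ means that $a/b$ lies between two positive constants depending only on $\rho$.

## 2 General Multiclass Classification

### 2.1 Fixed proportion of indecisions

**Theorem 1.** *Consider any Gaussian mixture and any $\gamma\in[0,1)$, and write $w=w(\gamma)$.*

*(i) If the weights are equal, then*
$$w\,(w+\gamma)\le\varepsilon^2. \tag{2}$$

*(ii) More generally, if the imbalance is at most $\rho<1$, then*
$$\Big(\frac{w}{1+\rho}\Big)^{1+\rho}\Big(\frac{w+\gamma}{1-\rho}\Big)^{1-\rho}\le\varepsilon^2 .$$
*In particular, for $\gamma>0$,*
$$\mathcal R(\gamma)\le\frac{(1+\rho)\,\gamma}{1-\gamma}\Big(\frac\varepsilon\gamma\Big)^{2/(1+\rho)}. \tag{3}$$

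Inequality (2) is an equality at $\gamma=0$, and it can be read as an exchange rate. If we accept ten times as many observations without a correct automatic label, the number of wrong labels falls by a factor of at least ten. In coding terms, for every code on the Gaussian channel, the product of the total and undetected error probabilities of the optimal erasure decoder is at most the square of the maximum-likelihood error probability.

The proof fixes the true class and introduces its competitors one at a time, nearest first. Along the direction of the newest competitor, no earlier log-likelihood ratio changes faster than the new one. This reduces each increment to a one-dimensional inequality. The increments telescope exactly, so no union bound is needed.

### 2.2 Fixed Error Rate

**Proposition 1.** *With equal weights, every target $\alpha\ge4\varepsilon^2$ is attainable, and $\gamma^*(\alpha)\le2\varepsilon^2/\alpha$.*

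*Proof.* Take $\gamma=2\varepsilon^2/\alpha\le1/2$. By (3), $\mathcal R(\gamma)\le\varepsilon^2/(\gamma(1-\gamma))\le\alpha$. ∎

The proposition remains true with $\varepsilon$ replaced by any upper bound, such as the risk of an existing classifier that never abstains.

### 2.3 Calibration

The next result bounds the cost of a given posterior threshold.

**Proposition 2.** *If the imbalance is at most $\rho<1$, then*
$$\mathbf P(V\ge v)\le 2\varepsilon\, v^{-(1+\rho)/2}\qquad\text{for all }v\in(0,1].$$

Suppose that the weights are equal. The rule that decides only when $V<\alpha$ has posterior error below $\alpha$ on every observation it labels, and it abstains with probability at most $2\varepsilon/\sqrt\alpha$. Markov's inequality would give $\varepsilon/\alpha$.

The proposition also gives $\mathbf P(V>16\varepsilon^2)\le1/2$. Hence, if $V_1,\dots,V_N$ are computed from independent unlabeled observations, then
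$$\varepsilon\ge\tfrac14\sqrt{\min_i V_i}\qquad\text{with probability at least }1-2^{-N}.$$
Estimating $\varepsilon$ from unlabeled posteriors is classical (Fukunaga and Kessell, 1972). Here, ten typical observations certify a lower bound at the scale of the square root of their posterior errors.

## 3 Controlling the Error in Every Class: Connection with the Neyman–Pearson Paradigm

A small pooled risk may hide poor performance on one class. The multiclass versions of the selective Type I and Type II errors are
$$\mathcal P_k(\hat Y)=\mathbf P_k(\hat Y\ne k\mid\hat Y\ne0),\qquad k=1,\dots,K.$$
They do not depend on the weights. We measure the difficulty of class $k$ by
$$\varepsilon_k=\mathbf E_k\Big[1-\frac{f_k(X)}{\sum_i f_i(X)}\Big],\qquad \varepsilon_{\max}=\max_k\varepsilon_k .$$
This is the error on class $k$ of the rule that samples a label from the equal-weight posterior. Under equal weights, the average of the $\varepsilon_k$ is $\mathbf E[1-\sum_k\eta_k^2]$, which lies in $[\varepsilon,2\varepsilon]$, as in Cover and Hart (1967).

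**Theorem 2.** *For any centers and any $t\in(0,1]$, there is a classifier $\hat Y$ such that*
$$t^{-1}\,\mathbf P_k(\hat Y\notin\{0,k\})+t\,\mathbf P_k(\hat Y\ne k)\le4\varepsilon_k\qquad\text{for all }k.$$
*Consequently, for every $\gamma\in[4\varepsilon_{\max},1)$, there is a classifier with*
$$\mathbf P_k(\hat Y=0)\le\gamma\quad\text{and}\quad\mathcal P_k(\hat Y)\le\frac{16\,\varepsilon_{\max}^2}{\gamma(1-\gamma)}\qquad\text{for all }k.$$

The $K$ constraints carry no multiplicity penalty, and the guarantee survives any change in the class proportions.

## 4 Theory

### 4.1 The least favorable mixtures

For $\varepsilon\in(0,1/2)$, let $\overline{\mathcal R}_\rho(\varepsilon,\gamma)$ be the supremum of $\mathcal R(\gamma)$ over all Gaussian mixtures with Bayes risk $\varepsilon$ and imbalance at most $\rho$. Both $K$ and $d$ are unrestricted. Let
$$w^*=\tfrac12\Big(\sqrt{\gamma^2+4\varepsilon^2}-\gamma\Big)$$
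be the value of $w$ that gives equality in (2).

**Theorem 3.** *(i) For every $\gamma\in[0,1)$,*
$$(1-2\varepsilon-2\gamma)\,\frac{w^*}{1-\gamma}\le\overline{\mathcal R}_0(\varepsilon,\gamma)\le\frac{w^*}{1-\gamma}.$$

*(ii) For every $\rho\in[0,1)$ and $\varepsilon\le\gamma\le1/2$,*
$$\frac{\gamma}{16}\Big(\frac\varepsilon\gamma\Big)^{2/(1+\rho)}\le\overline{\mathcal R}_\rho(\varepsilon,\gamma)\le4\gamma\Big(\frac\varepsilon\gamma\Big)^{2/(1+\rho)}.$$

The lower bounds come from centers at the vertices of a hypercube $\{0,D\}^n$. The label is then a string of $n$ independent bits, all of which must be recovered. We let $n$ and $D$ grow while keeping $\varepsilon$ fixed.

The fourth power for two classes comes from the curvature of the logarithm of the normal tail. In a large hypercube, errors occur so far out in the tail of each coordinate that this curvature disappears, and only the square remains.

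The equally weighted hypercube has $\varepsilon_{\max}\le2\varepsilon$ by symmetry. The pooled selective risk is a weighted average of the $\mathcal P_k$, so the order $\varepsilon_{\max}^2/\gamma$ in Theorem 2 is also optimal for $\gamma\le1/2$.

### 4.2 A sharp phase transition

Ndaoud et al. (2024, Theorem 3) consider a target $\delta\to0$ and two centers $\pm c\sqrt{2\log(1/\delta)}$, so that $\varepsilon=\delta^{c^2+o(1)}$. They find $\gamma^*(\delta)=\delta^{(2c-1)^2+o(1)}$ for $1/2<c<1$, and $\gamma^*(\delta)\to1$ for $c<1/2$.

To match their parameterization, fix $c\in(0,1)$ and $\rho\in[0,1)$. Let $\overline\gamma_\delta$ be the supremum of $\gamma^*(\delta)$ over Gaussian mixtures with Bayes risk $\delta^{c^2}$ and imbalance at most $\rho$.

**Theorem 4.** *As $\delta\to0$, the following hold.*

*(i) If $c>\sqrt{(1+\rho)/2}$, then $\overline\gamma_\delta\approx\delta^{m}$, where $m=(2c^2-1-\rho)/(1-\rho)$. For equal weights, $\overline\gamma_\delta=(1+o(1))\,\delta^{2c^2-1}$.*

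*(ii) If $c<\sqrt{(1+\rho)/2}$, then $\overline\gamma_\delta\to1$.*

For $1/2<c<1/\sqrt2$, a binary problem can therefore be almost fully automated, while an equally weighted multiclass problem with the same Bayes risk and the same target may have to be almost fully deferred.

## 5 Extensions

### 5.1 Non-Gaussian noise

Ordering the competitors by distance remains useful when the noise is neither Gaussian nor symmetric.

**Theorem 5.** *Let $\xi$ have density $e^{-\Psi}$, where $\Psi\in C^2(\mathbb R^d)$ and $\lambda I\preceq\nabla^2\Psi\preceq I$ for some $\lambda\in(0,1]$. Suppose that (1) holds with $\rho<\lambda$, and put $\beta=(\lambda-\rho)/2$. Then, for every $\gamma\in[0,1)$,*
$$w(\gamma)^{1-\beta}\,\big(w(\gamma)+\gamma\big)^{\beta}\le2\varepsilon .$$

For fixed $\gamma>0$, the selective risk is thus $O(\varepsilon^{2/(2-\lambda+\rho)})$, uniformly in $K$ and $d$. This exponent is optimal at $\lambda=1$. We do not claim optimality for $\lambda<1$.

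Log-concavity alone is not enough. Take standard exponential noise on the line and equally weighted centers $a,2a,\dots,Ka$, and put $q=e^{-a}$. When $k$ centers lie to the left of $X$, we have $V=1-(1-q)/(1-q^k)$. Hence $V\to q$ in probability as $K\to\infty$, and $\mathcal R(\gamma)/\varepsilon\to1$ for every $\gamma<1$. We do not know whether (2) holds for all centrally symmetric log-concave noise and all $K$.

### 5.2 Random designs

Suppose that the weights are equal and that we observe $(W,\mu_Y(W)+\xi)$, where $W$ is independent of $(Y,\xi)$. An example is linear regression with a random design and a coefficient vector drawn uniformly from a finite set.

Inequality (2) remains valid. Its proof rests on the bound (A.3) below, both sides of which can be averaged over $W$. For equal weights, that bound extends to coinciding centers by continuity.

---

# Supplementary Material

## A Main Proofs

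Put $g_j=p_jf_j$ and $G_j=\sum_{k\ne j}g_k$. For $z\in(0,1]$, define
$$M(z)=\inf_{\hat Y}\big\{\mathbf P(\hat Y\notin\{0,Y\})+z\,\mathbf P(\hat Y\ne Y)\big\}.$$
The first lemma holds for any positive densities with respect to an atomless measure. Part (a) is the usual Chow–Forney calculation.

**Lemma 1.** *(a) We have*
$$M(z)=\mathbf E\big[z\wedge(1+z)V\big]=\sum_j\int (zg_j\wedge G_j).$$
*In particular, $M(1)\le2\varepsilon$.*

*(b) Let $\theta\in(0,1)$ and $A\ge1$. Suppose that $M(z)\le2A\varepsilon z^{1-\theta}$ for all $z\in(0,1]$. Then, for every $\gamma\in[0,1)$, with $w=w(\gamma)$ and $u=w+\gamma$,*
$$\Big(\frac w\theta\Big)^{\theta}\Big(\frac u{1-\theta}\Big)^{1-\theta}\le2A\varepsilon .$$

*Proof.* (a) Given $X$, an indecision costs $z$ and the best label costs $(1+z)V$. This gives the first expression.

At a given point, let $i$ maximize $g_i$. For $j\ne i$ we have $G_j\ge g_i\ge zg_j$. Therefore
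$$\sum_j (zg_j\wedge G_j)=(zg_i\wedge G_i)+zG_i=z(g_i+G_i)\wedge(1+z)G_i .$$
The density of $X$ is $g_i+G_i$, and $V=G_i/(g_i+G_i)$. Integration gives the second expression.

(b) We first find $z\in(0,1]$ with $w+zu\le2A\varepsilon z^{1-\theta}$. If $\gamma=0$, take $z=1$. Otherwise, the oracle abstains on $\{V>v\}$ and on part of $\{V=v\}$, for some $v$. We have $v>0$, because $V>0$ and $\gamma<1$.

If $v\le1/2$, take $z=v/(1-v)$. The oracle then minimizes the conditional cost at every point, so $w+zu=M(z)$. If $v>1/2$, then $V>1/2$ on the indecision region. Hence $w\le\varepsilon-\gamma/2$ and $w+u\le2\varepsilon$, so $z=1$ works.

The weighted arithmetic–geometric mean inequality gives
$$w+zu\ge\Big(\frac w\theta\Big)^{\theta}\Big(\frac{zu}{1-\theta}\Big)^{1-\theta}.$$
Dividing by $z^{1-\theta}$ proves the claim. ∎

The next lemma bounds the effect of adding one competitor. The function $S$ represents the competitors already present.

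**Lemma 2.** *Let $\theta\in[1/2,1)$, and let $L\sim N(-b,\sigma^2)$ with $\sigma>0$ and $b\le\theta\sigma^2$. Let $S:\mathbb R\to[0,\infty)$ be continuously differentiable, with $|S'|\le S$. Define*
$$H(z)=\mathbf E\big[\big((S(L)+e^L)\wedge z\big)-\big(S(L)\wedge z\big)\big].$$
*Then $H(z)\le z^{1-\theta}H(1)$ for all $z\in(0,1]$.*

*Proof.* We have $H(z)=\int_0^z\mathbf P(S(L)<y<S(L)+e^L)\,dy$, so $H$ is absolutely continuous. It suffices to show that $zH'(z)\ge(1-\theta)H(z)$ for almost every $z\in(0,1)$, since $z^{\theta-1}H(z)$ is then nondecreasing.

*Step 1: an identity for the derivative.* Fix $z$ such that $H'(z)=\mathbf P(S(L)<z<S(L)+e^L)$ and the sets $\{S(t)=z\}$ and $\{S(t)+e^t=z\}$ are Lebesgue null. Almost every $z$ qualifies. Define
$$\mathcal A=\{t:S(t)+e^t<z\},\qquad \mathcal C=\{t:S(t)<z<S(t)+e^t\},$$
$$h(t)=\big((S(t)+e^t)\wedge z\big)-\big(S(t)\wedge z\big),\qquad r=(S-S')\mathbf 1_{\mathcal C}\ge0 .$$
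The function $h$ is locally Lipschitz. It equals $e^t$ on $\mathcal A$, equals $z-S$ on $\mathcal C$, and vanishes on $\{S>z\}$. These three open sets cover almost all of $\mathbb R$. Checking each of them shows that $h$, $h'$ and $r$ are bounded and that, almost everywhere,
$$z\mathbf 1_{\mathcal C}=h-h'+r,\qquad\text{and}\qquad h'\le r\ \text{ outside }\mathcal A. \tag{A.1}$$
Consequently, $zH'(z)-(1-\theta)H(z)=\mathbf E[(\theta h-h'+r)(L)]$.

*Step 2: reduction to intervals.* Write the density of $L$ as $e^{-\theta t}\omega(t)$. Completing the square gives
$$\omega(t)\propto e^{-(t-m)^2/(2\sigma^2)},\qquad m=\theta\sigma^2-b\ge0 .$$
With $q(t)=e^{-\theta t}h(t)$, we obtain
$$zH'(z)-(1-\theta)H(z)=\int\big(e^{-\theta t}r(t)-q'(t)\big)\,\omega(t)\,dt,$$
and the integral converges absolutely. The function $\omega$ is a positive mixture of indicators of intervals centered at $m$. By Fubini's theorem, it is enough to prove
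$$q(t_+)-q(t_-)\le\int_{t_-}^{t_+}e^{-\theta t}r(t)\,dt\qquad\text{whenever }t_-<t_+\text{ and }t_-+t_+\ge0. \tag{A.2}$$

*Step 3: proof of (A.2).* By (A.1) and $h\ge0$, we have $q'\le e^{-\theta t}r$ almost everywhere outside $\mathcal A$. This proves (A.2) if $[t_-,t_+]$ does not meet $\mathcal A$.

Otherwise, let $t_0=\inf(\mathcal A\cap[t_-,t_+])$. Integrating up to $t_0$ and using $r\ge0$ gives
$$q(t_0)-q(t_-)\le\int_{t_-}^{t_+}e^{-\theta t}r(t)\,dt .$$
By continuity, $h(t_0)=e^{t_0}$. We also have $t_0\ge-t_+$, $t_+\ge0$, $\theta\ge1/2$ and $h\le1$. Therefore
$$q(t_0)=e^{(1-\theta)t_0}\ge e^{-(1-\theta)t_+}\ge e^{-\theta t_+}\ge q(t_+),$$
and (A.2) follows. ∎

**Lemma 3.** *Let $\xi\sim N(0,I_d)$ and $\theta\in[1/2,1)$. Let*
$$Z=\sum_{k=1}^N e^{\langle\nu_k,\xi\rangle-b_k},\qquad\text{where }\nu_k\ne0\text{ and }b_k\le\theta\|\nu_k\|^2 .$$
*Then $\mathbf E[Z\wedge z]\le z^{1-\theta}\,\mathbf E[Z\wedge1]$ for all $z\in(0,1]$.*

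*Proof.* Order the terms so that $\|\nu_1\|\le\dots\le\|\nu_N\|$. Put $L_k=\langle\nu_k,\xi\rangle-b_k$ and $S_k=\sum_{i\le k}e^{L_i}$, with $S_0=0$. Then
$$\mathbf E[Z\wedge z]=\sum_{k=1}^N\mathbf E\big[(S_k\wedge z)-(S_{k-1}\wedge z)\big].$$
Fix $k$ and condition on the component of $\xi$ orthogonal to $\nu_k$. The variable $L_k$ still has law $N(-b_k,\|\nu_k\|^2)$.

For $i<k$, the variable $L_i$ is now an affine function of $L_k$ with slope $\langle\nu_i,\nu_k\rangle/\|\nu_k\|^2$. By the ordering, this slope lies in $[-1,1]$. Hence $S_{k-1}=S(L_k)$ for a smooth function $S\ge0$ with $|S'|\le S$.

Lemma 2 bounds the $k$th summand by $z^{1-\theta}$ times its value at $z=1$. Summing over $k$ completes the proof. ∎

### A.1 Proof of Theorem 1 and Proposition 2

Let $\theta=(1+\rho)/2$. Given $Y=j$, write $X=\mu_j+\xi$ and $\nu_k=\mu_k-\mu_j$. Then
$$\frac{G_j}{g_j}(X)=\sum_{k\neq j}e^{\langle\nu_k,\xi\rangle-b_k},\qquad b_k=\tfrac12\|\nu_k\|^2+\log\frac{p_j}{p_k}\le\theta\|\nu_k\|^2,$$
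where the inequality is (1). Lemma 3 yields $\int (zg_j\wedge G_j)\le z^{1-\theta}\int (g_j\wedge G_j)$. Summing over $j$ and using Lemma 1(a), we get
$$M(z)\le z^{1-\theta}M(1)\le2\varepsilon z^{1-\theta}. \tag{A.3}$$

Lemma 1(b) with $A=1$ now gives
$$\Big(\frac{w}{1+\rho}\Big)^{\theta}\Big(\frac{w+\gamma}{1-\rho}\Big)^{1-\theta}\le\varepsilon .$$
Squaring proves (ii), and (i) is the case $\rho=0$. Bound (3) follows from $(w+\gamma)/(1-\rho)\ge\gamma$.

For Proposition 2, first let $v\le1/2$ and take $z=v/(1-v)$. Lemma 1(a) gives $z\,\mathbf P(V\ge v)\le M(z)$. Hence $\mathbf P(V\ge v)\le2\varepsilon z^{-\theta}\le2\varepsilon v^{-\theta}$. For $v>1/2$, Markov's inequality gives $\mathbf P(V\ge v)\le2\varepsilon\le2\varepsilon v^{-\theta}$. ∎

### A.2 Proof of Theorem 2

Let $z=t^2$. We first bound $M(z)$ for arbitrary positive weights $p$, relabeling the classes so that $p_1\ge\dots\ge p_K$. Put $F_j=\sum_{k\ne j}f_k$. Since $\sum_{k>j}g_k\le p_jF_j$, we have
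$$zg_j\wedge G_j\le\Big(zg_j\wedge\sum_{k<j}g_k\Big)+p_j\,(zf_j\wedge F_j).$$
Lemma 3 applies to both terms with $\theta=1/2$. For the first term, this uses $\log(p_j/p_k)\le0$ for $k<j$. Integrating and summing over $j$ gives
$$M(z)\le t\,M(1)+t\sum_jp_j\int (f_j\wedge F_j).$$

The Bayes risk under $p$ is at most $\sum_jp_j\varepsilon_j$, which is the risk of a randomized classifier. Thus $M(1)\le2\sum_jp_j\varepsilon_j$. Moreover,
$$\int (f_j\wedge F_j)\le2\int\frac{f_jF_j}{f_j+F_j}=2\varepsilon_j .$$
We conclude that
$$M(z)\le4t\sum_jp_j\varepsilon_j\qquad\text{for all positive weights }p. \tag{A.4}$$

We now use the theorem of Dvoretzky et al. (1951). For finitely many atomless probability measures $\mathbf P_k$, the set of matrices $(\mathbf P_k(A_j))_{k,j}$, taken over measurable partitions $(A_0,\dots,A_K)$, is convex and compact. It follows that the set $\mathcal K$ of vectors
$$\big(\mathbf P_k(\hat Y\notin\{0,k\})+z\,\mathbf P_k(\hat Y\ne k)-4t\varepsilon_k\big)_{k\le K}$$
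is convex and compact.

By (A.4) and continuity, $\min_{x\in\mathcal K}\langle p,x\rangle\le0$ for every probability vector $p$. The minimax theorem provides $x\in\mathcal K$ with all coordinates nonpositive. This is the first claim.

For the second claim, take $t=4\varepsilon_{\max}/\gamma$. Then $\mathbf P_k(\hat Y=0)\le\mathbf P_k(\hat Y\ne k)\le\gamma$ and $\mathbf P_k(\hat Y\notin\{0,k\})\le16\varepsilon_{\max}^2/\gamma$. ∎

### A.3 Proof of Theorem 3

The upper bounds follow from (2) and (3). For the lower bounds, let $\theta=(1+\rho)/2$.

*One coordinate.* Consider the mixture with centers $0$ and $D$, and with weights $1-\pi_D$ and $\pi_D$, where $\pi_D/(1-\pi_D)=e^{-\rho D^2/2}$. Let $g_0,g_1$ be its weighted densities, $e_D$ its Bayes risk, and $M_D$ its function $M$.

In the variable $\ell=\log(g_1/g_0)=Dx-\theta D^2$, we have
$$g_0(x)\,dx=a_D\,e^{-\theta\ell-\ell^2/(2D^2)}\,d\ell$$
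for a constant $a_D>0$. For $s,t>0$, monotone convergence gives, as $D\to\infty$,
$$\frac1{a_D}\int (sg_0\wedge tg_1)\ \longrightarrow\ \int(s\wedge te^\ell)\,e^{-\theta\ell}\,d\ell=\frac{s^{1-\theta}t^\theta}{\theta(1-\theta)} .$$
Since $e_D=\int (g_0\wedge g_1)$, Lemma 1(a) yields
$$M_D(z)/e_D\longrightarrow z^{1-\theta}+z^\theta. \tag{A.5}$$

*The hypercube.* Take $n$ independent copies of this mixture. Two labels at Hamming distance $i$ have centers at squared distance $iD^2$, and their log-weights differ by at most $i\rho D^2/2$. Hence (1) holds.

The posterior factorizes, so $1-V=\prod_i(1-V_i)$, where the $V_i$ are the independent posterior errors of the coordinates. The Bayes risk is therefore $1-(1-e_D)^n$. The function $D\mapsto e_D$ is positive and continuous, equals $1/2$ at zero, and tends to zero at infinity. We can thus choose $D=D_n$ so that the Bayes risk equals $\varepsilon$. This choice satisfies $ne_D\ge\varepsilon$, and $D_n\to\infty$.

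For $\kappa\ge1$, we claim that
$$(1-\kappa V)_+\le\prod_i(1-\kappa V_i)_+ .$$
Consider two factors. If some $\kappa V_i>1$, the left side vanishes. Otherwise, the claim follows from $1-\kappa(V_1+V_2-V_1V_2)\le(1-\kappa V_1)(1-\kappa V_2)$. Induction gives the general case.

Take $\kappa=(1+z)/z$. By Lemma 1(a) and independence,
$$1-\frac{M(z)}z\le\Big(1-\frac{M_D(z)}z\Big)^n\le\exp\Big(-\frac{\varepsilon\,M_D(z)}{z\,e_D}\Big).$$
Let $\bar w=(1-\gamma)\overline{\mathcal R}_\rho(\varepsilon,\gamma)$. The definition of $M$ gives $M(z)\le(1+z)\bar w+z\gamma$. Letting $n\to\infty$ and using (A.5), we obtain, for every $z\in(0,1]$,
$$(1+z)\bar w+z\gamma\ge z\Big(1-\exp\big\{-\varepsilon(z^{-\theta}+z^{\theta-1})\big\}\Big). \tag{A.6}$$

*Part (i).* Here $\theta=1/2$. Put $u^*=w^*+\gamma$ and $z=w^*/u^*$. Since $w^*u^*=\varepsilon^2$, we have $\varepsilon/\sqrt z=u^*$. The right side of (A.6) is
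$$z(1-e^{-2u^*})\ge2w^*(1-u^*).$$
We also have $(1+z)w^*+z\gamma=2w^*$. Subtracting gives $(1+z)(\bar w-w^*)\ge-2w^*u^*$, and hence $\bar w\ge w^*(1-2u^*)$. The claim follows from $u^*\le\varepsilon+\gamma$.

*Part (ii).* Let $\gamma\in(0,1)$ and $\Lambda=\log(1/(1-\gamma))$, and suppose that $\varepsilon\le2\Lambda$. Take $z=(\varepsilon/(2\Lambda))^{1/\theta}$. The right side of (A.6) is at least $z(1-(1-\gamma)^2)$, so $2\bar w\ge z\gamma(1-\gamma)$. This means that
$$\overline{\mathcal R}_\rho(\varepsilon,\gamma)\ge\frac\gamma2\Big(\frac{\varepsilon}{2\Lambda}\Big)^{1/\theta}. \tag{A.7}$$
For $\varepsilon\le\gamma\le1/2$, we have $\gamma\le\Lambda\le2\gamma\log2$. Since $(4\log2)^{1/\theta}\le(4\log2)^2<8$, the lower bound follows. ∎

### A.4 Proof of Theorem 4

Let $\theta=(1+\rho)/2$ and $\varepsilon=\delta^{c^2}$. Each $\mathcal R$ is non-increasing. Hence $\overline{\mathcal R}_\rho(\varepsilon,\gamma)\le\delta$ implies $\overline\gamma_\delta\le\gamma$, and $\overline{\mathcal R}_\rho(\varepsilon,\gamma)>\delta$ implies $\overline\gamma_\delta\ge\gamma$.

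(i) We have $m=(c^2-\theta)/(1-\theta)\in(0,c^2)$. Take $\gamma=a\delta^m$ with $a>0$ fixed. Then $\gamma\to0$, $\gamma/\varepsilon\to\infty$, and
$$\gamma(\varepsilon/\gamma)^{1/\theta}=a^{1-1/\theta}\delta .$$
Applying Theorem 3(ii) with a large and a small value of $a$ gives $\overline\gamma_\delta\approx\delta^m$.

When $\rho=0$, Theorem 3(i) gives $\overline{\mathcal R}_0(\varepsilon,\gamma)=(1+o(1))\varepsilon^2/\gamma=(1+o(1))\delta/a$. Taking $a$ arbitrarily close to $1$ from either side yields the stated equivalence.

(ii) Fix $\gamma\in(0,1)$. By (A.7), for small $\delta$ the risk $\overline{\mathcal R}_\rho(\varepsilon,\gamma)$ is at least a positive constant times $\delta^{c^2/\theta}$. This eventually exceeds $\delta$, because $c^2<\theta$. Therefore $\liminf\overline\gamma_\delta\ge\gamma$ for every $\gamma<1$. ∎

### A.5 Proof of Theorem 5

Fix a class, give it index $0$, and translate its center to the origin. List the other centers $\nu_1,\dots,\nu_{K-1}$ in order of nondecreasing norm. Define
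$$\ell_k(x)=\log\frac{g_k(x)}{g_0(x)}=\log\frac{p_k}{p_0}+\Psi(x)-\Psi(x-\nu_k),\qquad S_k=\sum_{i\le k}e^{\ell_i},$$
and put $Z=S_{K-1}$ and $v_k=\nu_k/\|\nu_k\|^2$.

Since $\nabla\Psi$ is $1$-Lipschitz, we have $|\langle\nabla\ell_i,v_k\rangle|\le1$ for $i\le k$. Hence
$$S_k(x+tv_k)\le e^tS_k(x)\qquad\text{for }t\ge0. \tag{A.8}$$
Strong convexity gives $\Psi(x)\ge\Psi(x-\nu_k)+\langle\nabla\Psi(x-\nu_k),\nu_k\rangle+\lambda\|\nu_k\|^2/2$. Together with (1), this implies
$$\langle\nabla\log g_k(x),v_k\rangle\ge\frac\lambda2-\frac{\ell_k(x)+\log(p_0/p_k)}{\|\nu_k\|^2}\ge\beta\qquad\text{whenever }\ell_k(x)\le0. \tag{A.9}$$

Let $z\in(0,1]$ and $s=\log(1/z)$, and suppose that $S_k(x)\le z$. By (A.8), we have $S_k\le1$, and so $\ell_k\le0$, on the segment from $x$ to $x+sv_k$. Then (A.9) gives $g_k(x)\le z^\beta g_k(x+sv_k)$. Translation invariance of Lebesgue measure yields
$$\int g_k\mathbf 1\{Z\le z\}\le\int g_k\mathbf 1\{S_k\le z\}\le z^\beta\int g_k\mathbf 1\{S_k\le1\}.$$
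Since $\sum_ke^{\ell_k}\mathbf 1\{S_k\le1\}\le Z\wedge1$, summing over $k$ gives
$$\mathbf E_0[Z\mathbf 1\{Z\le z\}]\le z^\beta\,\mathbf E_0[Z\wedge1].$$

We insert this bound into the expectation of the pointwise identity
$$\frac{Z\wedge z}{z}=(Z\wedge1)+\int_z^1\frac{Z\mathbf 1\{Z\le y\}}{y^2}\,dy .$$
With $\theta=1-\beta\ge1/2$, the result is
$$\mathbf E_0[Z\wedge z]\le z\Big(1+\frac{z^{-\theta}-1}{\theta}\Big)\mathbf E_0[Z\wedge1]\le\frac{z^{1-\theta}}{\theta}\,\mathbf E_0[Z\wedge1].$$

Weighting by the class probabilities and summing over classes gives $M(z)\le2\varepsilon z^{1-\theta}/\theta$. Lemma 1(b) with $A=1/\theta$ then yields
$$w^\theta(w+\gamma)^{1-\theta}\le2\varepsilon\Big(\frac{1-\theta}{\theta}\Big)^{1-\theta}\le2\varepsilon .\qquad∎$$
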